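\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Res}{\mathcal R}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Visit}{\mathrm{Visit}}

\title[Multilevel correction with small storage]{A multilevel correction method with linear work and small storage for elliptic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} We study box-constrained distributed control of the Poisson equation on a convex polygon or polyhedron, with a fixed positive control cost. On a regularly refined mesh of size $h$ with $N$ elements, the multilevel correction method of Gong, Xie and Yan has $L^2$ error $O(h^2)$ and needs storage of order $N$. We give a variant with the same error which, for any fixed $\varepsilon>0$, uses $O(N)$ operations and only $O(N^\varepsilon)$ working storage. With $O(N\log^2N)$ operations the storage is polylogarithmic. On $m$ processors, each processor does $O(N/m)$ operations plus a polylogarithmic number, and exchanges only polylogarithmically many numbers. In these counts the data are read-only and available to all processors, an element integral on any level has unit cost, and the output is write-only. Given a sufficiently close starting value, the results extend to semilinear equations, with a second order condition on the critical cone only. The nonlinearity need not be monotone, provided that the linearized state operator is injective or the inactive set has positive measure.

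\smallskip
{\bf Keywords:} Optimal control, elliptic equation, control constraints, multilevel correction, storage complexity, segmental refinement.

\section{Introduction}
Optimal control problems for elliptic equations occur throughout science and engineering, and their finite element approximation is well developed \cite{HPUU}. For distributed controls with box constraints on a convex domain, linear elements with variational discretization approximate the control, the state and the adjoint state to order $h^2$ in $L^2$ \cite{Hinze}. The discrete problem is nonsmooth and has $N\approx h^{-d}$ unknowns, so both computing time and memory limit the attainable accuracy.

Multigrid methods for such problems go back to Hackbusch \cite{H80}. We refer to \cite{BS} for a survey and to \cite{DS,SSZ} for later work. Building on \cite{LX}, Gong, Xie and Yan \cite{GXY} reduced the control problem to linear boundary value problems on a sequence of meshes and optimization problems of fixed dimension. They proved the error bound $O(h^2)$ and, on each of $m$ processors, the work bound
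\begin{equation}\label{old}
O\big((1+\varpi/m)N+M_H\log N+M_{h_1}\big).
\end{equation}
Here $\varpi$ counts optimization iterations, and $M_H$, $M_{h_1}$ are the costs of the coarse problems. They obtained the same error for monotone semilinear equations when the reduced Hessian is coercive on all of $L^2$. An adaptive version is given in \cite{GXY2}.

All these methods keep vectors of the finest level in memory. Brandt \cite{Brandt} proposed to avoid this by \emph{segmental refinement}, in which fine grids are generated piece by piece. Brandt and Diskin \cite{BD} used the idea to remove communication on fine grids; see also \cite{ABKS}. The evidence known to us consists of Fourier analysis and experiments. We know of no proof that optimal $L^2$ accuracy and linear work are compatible with storage $N^\varepsilon$, even for the Poisson equation on a general convex polygon. For linear problems, a compressed representation reduces the storage of full multigrid to $O(N)$ bits \cite{BKMT}. Graph Laplacian systems can be solved in nearly logarithmic space \cite{MRSV}, but that result gives no nearly linear time bound.

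Our purpose is to show that the accuracy of \cite{GXY} can be reached without storing any fine grid function. We work with a fixed control cost $\alpha>0$ and the cost model of Assumption~\ref{cost}, which has read-only data, element integrals of unit cost and write-only output. For every fixed $\varepsilon>0$ and an absolute constant $c$, we obtain the error $O(h^2)$
\begin{enumerate}
\item[(a)] with $O(N)$ operations and $O(N^\varepsilon)$ storage;
\item[(b)] with $O(N\log^2N)$ operations and $O(\log^cN)$ storage;
\item[(c)] on $m\le N$ processors, each of which does $O(N/m+\log^cN)$ operations, stores $O(N^\varepsilon)$ numbers and exchanges $O(\log^cN)$ numbers.
\end{enumerate}
The counts include all coarse problems. In comparison with \eqref{old}, the whole leading term in (c) is divided by $m$. The usual parallel multigrid method also has this speedup, but it exchanges on the order of $(N/m)^{1-1/d}$ numbers per processor.

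For semilinear equations we prove (a)--(c) from a sufficiently close starting value, under weaker hypotheses than in \cite{GXY}. The second order condition is imposed on the critical cone only. Monotonicity is dropped, and the linearized state equation may be singular if the inactive set has positive measure.

The scheme repeats three steps: (1) refine the mesh by a large factor; (2) apply a \emph{single} multigrid cycle to the state and adjoint equations; (3) correct the result in a fixed coarse space, and keep only this coarse correction. Fine grid values are recomputed on small patches whenever they are needed. The number of recomputations of an old cycle grows exponentially with its age. We show that the size of its mesh decreases faster, so the total work remains linear. The idea of generating fine grids by patches is Brandt's, and our count of recomputations resembles binomial checkpointing \cite{Griewank}.

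Section 2 contains the discretization, the cost model and the multigrid cycle. Section 3 presents the method with its error and cost estimates. Section 4 treats semilinear equations, and Section 5 concludes.

\section{Finite element setting for the optimal control problem}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ and $L^2(\Omega)^2$, and put $a(v,w)=(\nabla v,\nabla w)$. Let $f,y_d\in L^2(\Omega)$, $\alpha>0$, and $u_a,u_b\in L^\infty(\Omega)$ with $u_a<u_b$. We consider
\begin{equation}\label{ocp}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2,\qquad
U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\},
\end{equation}
subject to
\begin{equation}\label{state}
-\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Let $S=(-\Delta)^{-1}$, which maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\cap H_0^1(\Omega)$. It acts on pairs componentwise. For $X=(y,p)$ define
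\[
\Pi(p)=P_{U_{ad}}(-p/\alpha),\qquad F(X)=\big(f+\Pi(p),\ y-y_d\big),
\]
where $P_{U_{ad}}$ is the pointwise projection. The map $F$ is Lipschitz on $L^2(\Omega)^2$. The optimal control $\bar u$ and the pair $\bar X=(\bar y,\bar p)$ of optimal state and adjoint state are characterized by
\begin{equation}\label{opt}
\bar X=SF(\bar X),\qquad \bar u=\Pi(\bar p);
\end{equation}
see \cite{HPUU}. The following stability estimate is standard.

\begin{Lemma}\label{stab}
There is a constant $K$ such that, for all $X\in L^2(\Omega)^2$,
\begin{equation}\label{eb}
\|X-\bar X\|\le K\|X-SF(X)\|.
\end{equation}
\end{Lemma}
\begin{proof}
Put $(\xi_1,\xi_2)=X-SF(X)$ and $v=\Pi(p)-\bar u$. Then $y-\bar y=Sv+\xi_1$ and $p-\bar p=S(y-\bar y)+\xi_2$. The projection satisfies
\begin{equation}\label{mono}
\alpha\|\Pi(p)-\Pi(p')\|^2\le-(\Pi(p)-\Pi(p'),p-p').
\end{equation}
Hence $\alpha\|v\|^2\le-\|Sv\|^2-(S\xi_1+\xi_2,v)$. This bounds $v$, and then $y-\bar y$ and $p-\bar p$.
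\end{proof}

Fix a simplicial mesh $\mathcal T_0$ and an integer $\beta\ge2$. Let $\mathcal T_j$ arise from $\mathcal T_{j-1}$ by regular (Freudenthal) refinement of each element into $\beta^d$ elements; see \cite{Bey}. Its elements have diameter at most $h_j=\beta^{-j}h_0$, and their number is $N_j=\beta^{dj}N_0$. The finest level is $n$, and $N=N_n$.

Let $V_j\subset H_0^1(\Omega)$ be the space of linear elements on $\mathcal T_j$, with nodal basis $\varphi_{j,x}$. The Galerkin approximation $S_j$ of $S$ is self-adjoint in $L^2(\Omega)$ and satisfies
\begin{equation}\label{fe}
\|S_j\|\le\|S\|,\qquad \|(S-S_j)\psi\|\le Ch_j^2\|\psi\|.
\end{equation}
Throughout, constants may depend on the problem (including $\alpha$), on $\mathcal T_0$ and on $\beta$. They do not depend on the levels, the number of processors or the parameters of the algorithms, unless we say so.

The meshes need not be stored. In each simplex of $\mathcal T_0$, the nodes of $\mathcal T_j$ form part of a lattice. Thus neighbours and ancestors are found by $O(1)$ integer operations. The nodes and elements in a cube of side $\rho$ can be listed and indexed with $O(1+(\rho/h_j)^d)$ operations and storage.

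\begin{Assumption}[Cost model]\label{cost}
An arithmetic operation or comparison costs one unit of work, and a number occupies one unit of storage. The data are read-only and accessible to every processor. For an element $\tau$ of any level and affine $X$ and $w$, the integral $\int_\tau F(X)w$ is obtained in $O(1)$ operations. The result is written element by element to an output that is never read and is not counted as storage. Processors have private memories and exchange numbers through a shared memory.
\end{Assumption}

The convention on integrals is also implicit in \cite{GXY}, where integration is exact and level $j$ costs $O(N_j)$. See Remark~\ref{quad} for data given by point values.

We need a multigrid cycle that reduces the $L^2$ error by an arbitrarily small factor but passes to each coarser level only once. We use a variable V-cycle, in the spirit of \cite{BP}. Define the lumped inner product and the operator $A_j$ on $V_j$ by
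\[
(v,w)_j=\sum_x v(x)w(x)\int_\Omega\varphi_{j,x},\qquad (A_jv,w)_j=a(v,w).
\]
Choose $\lambda$ such that the spectrum of $A_j$ lies in $(0,\lambda h_j^{-2}]$ for all $j$. The number $\|v\|_j^2=(v,v)_j$ is the integral of the nodal interpolant of the elementwise convex function $v^2$. Therefore
\begin{equation}\label{lump}
\|v\|^2\le\|v\|_j^2\le\|v\|^2+Ch_j^2\|\nabla v\|^2\le C\|v\|^2,\qquad v\in V_j .
\end{equation}

\begin{Algorithm}\label{mg}
The cycle $MG_k(v,\psi)$ for $v\in V_k$ and $\psi\in L^2(\Omega)$, with an integer parameter $\nu\ge1$:
\begin{enumerate}
\item Put $r_k(w)=(\psi,w)-a(v,w)$ for $w\in V_k$.
\item For $j=k,\dots,1$, start from $c_j=0\in V_j$ and repeat $\nu_j=\nu(k-j+1)^2$ times the simultaneous update
\[
c_j(x)\leftarrow c_j(x)+\frac{h_j^2}{\lambda}\,
\frac{r_j(\varphi_{j,x})-a(c_j,\varphi_{j,x})}{\int_\Omega\varphi_{j,x}} .
\]
Then let $r_{j-1}$ be the restriction of $r_j-a(c_j,\cdot)$ to $V_{j-1}$.
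\item Solve $a(c_0,\cdot)=r_0$ in $V_0$. Form $c_0+c_1+\dots+c_k$ level by level, and return its sum with $v$.
\end{enumerate}
\end{Algorithm}

\begin{Lemma}\label{cycle}
We have $\|MG_k(v,\psi)-S_k\psi\|\le C\nu^{-1}\|v-S_k\psi\|$.
\end{Lemma}
\begin{proof}
Let $e_j\in V_j$ solve $a(e_j,\cdot)=r_j$, so that $e_k=S_k\psi-v$ and $e_0=c_0$. For $j\ge1$,
\[
\tilde e_j:=e_j-c_j=(1-\lambda^{-1}h_j^2A_j)^{\nu_j}e_j,
\]
and $e_{j-1}$ is the Ritz projection of $\tilde e_j$ onto $V_{j-1}$. The error of the cycle is
\begin{equation}\label{tele}
e_k-\sum_{j=0}^kc_j=\sum_{j=1}^k(\tilde e_j-e_{j-1}).
\end{equation}
Since $t(1-t)^{\nu_j}\le1/\nu_j$ on $[0,1]$,
\[
\|\tilde e_j\|_j\le\|e_j\|_j,\qquad
h_j^2\|A_j\tilde e_j\|_j\le\frac{\lambda}{\nu_j}\|e_j\|_j,\qquad
h_j^2\|\nabla\tilde e_j\|^2\le\frac{\lambda}{\nu_j}\|e_j\|_j^2 .
\]
Let $\chi\in V_j$ satisfy $(\chi,w)=a(\tilde e_j,w)$ for all $w\in V_j$. Then $\tilde e_j=S_j\chi$ and $e_{j-1}=S_{j-1}\chi$, and $\|\chi\|\le C\|A_j\tilde e_j\|_j$ by \eqref{lump}. Thus \eqref{fe} gives
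\begin{equation}\label{loss}
\|\tilde e_j-e_{j-1}\|\le C\nu_j^{-1}\|e_j\|_j .
\end{equation}
By \eqref{lump}, \eqref{loss} and $\|\nabla e_{j-1}\|\le\|\nabla\tilde e_j\|$,
\[
\|e_{j-1}\|_{j-1}^2\le\|e_{j-1}\|^2+Ch_j^2\|\nabla\tilde e_j\|^2\le(1+C\nu_j^{-1})\|e_j\|_j^2 .
\]
Because $\sum_j\nu_j^{-1}\le2/\nu$, it follows that $\|e_j\|_j\le C\|e_k\|$ for all $j$. Now insert \eqref{loss} into \eqref{tele}.
\end{proof}

\section{Multilevel correction method with small storage}
Let $\kappa\le k$ be a coarse level, and write $H=h_\kappa$, $V_H=V_\kappa$ and $S_H=S_\kappa$. Put
\[
\Lambda=1+\|S\|^2/\alpha,\qquad \gamma=(1-\Lambda^{-2})^{1/2}<1 .
\]
Any upper bound for $\|S\|$ may be used here. We first describe the method and estimate its error. The order in which its quantities are evaluated is specified afterwards.

\begin{Algorithm}\label{step}
One correction step on level $k$, applied to $X=(y,p)\in V_k^2$:
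\begin{enumerate}
\item Put $\hat X=(\hat y,\hat p)=MG_k(X,F(X))$, treating the two components simultaneously. For $Z\in V_H^2$ define
\begin{equation}\label{res}
\Res(Z)=Z-S_H\big(F(\hat X+Z)-F(X)\big).
\end{equation}
\item For $z\in V_H$ put $Z(z)=(z,S_H(\hat y-y+z))$. Then $\Res(Z(z))$ has the form $(G(z),0)$. Starting from $z^0=0$, compute
\[
z^{j+1}=z^j-\Lambda^{-2}G(z^j),\qquad 0\le j<\varpi,
\]
and put $Z=Z(z^\varpi)$.
\item Return $X^+=\hat X+Z$.
\end{enumerate}
\end{Algorithm}

\begin{Remark}
The equation $\Res(Z)=0$ is the optimality system of the coarse control problem
\[
\min_{w\in U_{ad}}\ \frac12\|\hat y-y+S_H(w-\Pi(p))\|^2+(\hat p,w)+\frac\alpha2\|w\|^2 .
\]
In \cite{GXY}, $\hat y$ and $\hat p$ are added to a basis of $V_H$. We use them as shifts, as in the defect corrections of \cite{Brandt,H80}, so that $L^2$ accuracy of the cycle suffices.
\end{Remark}

\begin{Theorem}\label{one}
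There are $H_0>0$ and $C_1\ge1$ such that, for $H\le H_0$,
\[
\|X^+-\bar X\|\le C_1h_k^2+C_1\big(\nu^{-1}+H^2+\gamma^\varpi\big)\|X-\bar X\| .
\]
\end{Theorem}
\begin{proof}
Put $e=\|X-\bar X\|$ and $\theta=\nu^{-1}+H^2$. We have $\|X-SF(X)\|\le Ce$ and $\|F(X)\|\le C(1+e)$. Lemma~\ref{cycle}, \eqref{fe} and $h_k\le H$ give
\begin{equation}\label{hat}
\|\hat X-SF(X)\|\le C(h_k^2+\theta e),\qquad \|\hat X-\bar X\|\le C(h_k^2+e).
\end{equation}
For any $Z\in V_H^2$ and $Y=\hat X+Z$,
\[
Y-SF(Y)-\Res(Z)=\hat X-SF(X)+(S_H-S)\big(F(Y)-F(X)\big).
\]
Hence
\begin{equation}\label{key}
\|Y-SF(Y)-\Res(Z)\|\le C\big(h_k^2+\theta e+H^2\|Y-\bar X\|\big).
\end{equation}
By Lemma~\ref{stab}, for small $H_0$,
\begin{equation}\label{key2}
\|Y-\bar X\|\le C\big(\|\Res(Z)\|+h_k^2+\theta e\big).
\end{equation}

It remains to bound the residual after step (2). We have
\[
G(z)=z-S_H\big(\Pi(\hat p+S_H(\hat y-y+z))-\Pi(p)\big).
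\]
This map is Lipschitz with constant $\Lambda$. By \eqref{mono} and the symmetry of $S_H$, it satisfies $(G(z)-G(z'),z-z')\ge\|z-z'\|^2$. So $z\mapsto z-\Lambda^{-2}G(z)$ is a contraction with factor $\gamma$. Comparing successive iterates, we get
\[
\|G(z^\varpi)\|\le\gamma^\varpi\|G(0)\|\le C\gamma^\varpi\|\hat X-X\|\le C\gamma^\varpi(h_k^2+e).
\]
Together with \eqref{key2}, this proves the claim.
\end{proof}

The multilevel method has an integer parameter $L$, $1\le L\le n$, which will trade work for storage. Let $g$ be the least integer for which $B=\beta^g$ satisfies
\begin{equation}\label{B}
B^d\ge2(L+1).
\end{equation}
Let $\kappa$, $\nu$ and $\varpi$ be the least nonnegative integers such that
\begin{equation}\label{par}
H=h_\kappa\le H_0,\qquad \max\{\nu^{-1},H^2,\gamma^\varpi\}\le\frac1{6C_1B^2}.
\end{equation}
Then $B\le CL^{1/d}$, and so
\begin{equation}\label{size}
\nu\le CL^{2/d},\qquad N_\kappa\le CL,\qquad \varpi\le C\log(2L).
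\end{equation}
In particular $\kappa\le n$ unless $n$ is bounded by a constant. For bounded $n$ the theorems below hold trivially with the output $X=0$, so we assume $\kappa\le n$. Let $k_0\in[\kappa,\kappa+g)$ be congruent to $n$ modulo $g$, and put $k_i=k_0+ig$ for $0\le i\le I$, where $k_I=n$. Note that $N_{k_0}\le CL^2$.

\begin{Algorithm}\label{multi}
The multilevel correction method:
\begin{enumerate}
\item Obtain $X_0\in V_{k_0}^2$ by applying Algorithm~\ref{step} to $X=0$ on level $k_0$. In this step only, use the coarse space $V_{k_0}$ and the least $\nu,\varpi$ with $\nu^{-1},\gamma^\varpi\le h_{k_0}^2$.
\item For $i=1,\dots,I$, apply Algorithm~\ref{step} to $X_{i-1}$ on level $k_i$, with the parameters \eqref{par}. Denote the result by $X_i=\hat X_i+Z_i$.
\end{enumerate}
The output is $(y_n,p_n)=X_I$ and $u_n=\Pi(p_n)$.
\end{Algorithm}

\begin{Theorem}\label{error}
With a constant independent of $n$ and $L$,
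\begin{equation}\label{final}
\|\bar u-u_n\|+\|\bar y-y_n\|+\|\bar p-p_n\|\le Ch_n^2 .
\end{equation}
\end{Theorem}
\begin{proof}
Put $M=C_1(2+3\|\bar X\|)$. Theorem~\ref{one} gives $\|X_0-\bar X\|\le Mh_{k_0}^2$. If $\|X_{i-1}-\bar X\|\le Mh_{k_{i-1}}^2=MB^2h_{k_i}^2$, then Theorem~\ref{one} and \eqref{par} give
\[
\|X_i-\bar X\|\le(C_1+M/2)h_{k_i}^2\le Mh_{k_i}^2 .
\]
The bound for the control follows since $\Pi$ is Lipschitz.
\end{proof}

By \cite{Hinze} and the triangle inequality, the distance to the exact discrete solution is also $O(h_n^2)$.

We turn to the cost. Only the coarse functions $X_0,Z_1,\dots,Z_I$ will be kept permanently. To describe how everything else is regenerated from them, we use the following notions.

A \emph{local program} is a list of steps $s=1,\dots,R$. Step $s$ has a level $\ell(s)$ and defines an array $v_s$ with $O(1)$ numbers at each node of $\mathcal T_{\ell(s)}$. The entry at a node $x$ is computed in $O(1)$ operations. It may use the data, the stored coarse functions, and entries of earlier arrays within distance $C_0h_{\ell(s)}$ of $x$, where $C_0\ge1$ is fixed. Either all these earlier arrays have level $\ell(s)$ or $\ell(s)-1$, or all have level $\ell(s)+1$. A step that uses level $\ell(s)+1$ is a \emph{restriction to level} $\ell(s)$.

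A \emph{block} is a run of consecutive steps with at most one restriction to each level. Its \emph{weight} is the sum of $N_{\ell(s)}$ over its steps.

Suppose that the levels occurring in the program are $0,\dots,k$, where $k\le n$. A \emph{scan} visits every element of $\mathcal T_k$ exactly once. At the time of the visit, the entries of all arrays of level $k$ at the vertices of the element must be in the memory of the visiting processor.

\begin{Lemma}\label{scan}
Let a local program with $R$ steps consist of $J$ blocks with weights $W_1,\dots,W_J$. Let $1\le L\le n$ and $1\le m\le N$. Then $m$ processors can perform a scan in which each processor does at most
\begin{equation}\label{scanwork}
\frac Cm\sum_{i=1}^J(L+1)^{J+1-i}W_i+C(LR)^{d+1}
\end{equation}
operations and exchanges at most $C(LR)^{d+1}$ numbers. Apart from the stored coarse functions, the storage per processor is at most $C(LR)^{d+1}N^{1/L}$, including its share of the shared memory.
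\end{Lemma}
\begin{proof}
\emph{Step 1: bands and cubes.}
Choose the integer $\mu$ with $\beta^{d\mu}\le m<\beta^{d(\mu+1)}$, and put
\[
b=\lceil n/L\rceil,\qquad \ell_t=\mu+\lceil\log_\beta(LR)\rceil+tb\quad(0\le t\le L).
\]
Band $0$ consists of the levels $\ell\le\ell_0$. For $t\ge1$, band $t$ consists of the levels $\ell_{t-1}<\ell\le\ell_t$. Since $\ell_L\ge n$, every step belongs to a band.

Enclose $\bar\Omega$ in a half-open cube of fixed side $D$. Divide it into $\beta^{d\mu}$ equal half-open cubes and give each to one processor. The remaining processors are idle. For $t\ge1$ put
\[
\rho_t=D\beta^{-\mu-(t-1)b},\qquad \sigma_t=C_0h_{\ell_{t-1}} .
\]
The number $\sigma_t$ bounds the stencil radius of every step in band $t$ and of every restriction to level $\ell_{t-1}$. The definitions give
\begin{equation}\label{geom}
R\sigma_t\le\frac CL\rho_t,\qquad \rho_t\le CLR\,h_{\ell_{t-1}} .
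\end{equation}
For a cube $Q$, let $Q^\delta$ be the concentric cube whose side is longer by $2\delta$.

\emph{Step 2: a recursive procedure.}
For $1\le t\le L$, a cube $Q$ and $r\le R+1$, we define a procedure $\Eval(t,Q,r)$. Write $Q_s=Q^{(r-s)\sigma_t}$ for $s<r$. The procedure presupposes that $v_s$ is known on $Q_s$ for every $s<r$ of level $\ell_{t-1}$. It computes $v_s$ on $Q_s$ for every $s<r$ in band $t$, in increasing order of $s$, as follows.
\begin{itemize}
\item If $s$ is not a restriction to level $\ell_t$, evaluate $v_s$ on $Q_s$ directly.
\item Otherwise divide $Q_s$ into $\beta^{db}$ equal cubes $Q'$. For each of them in turn, call $\Eval(t+1,Q',s)$, evaluate $v_s$ on $Q'$, and erase what the call has produced.
\end{itemize}
In the first case the arguments are available, since $(Q_s)^{\sigma_t}\subset Q_{s'}$ for $s'<s$. In the second case the presupposition of the call holds, since $\sigma_{t+1}\le\sigma_t$ implies
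\[
(Q')^{(s-s')\sigma_{t+1}}\subset Q_{s'}\qquad(s'<s).
\]
The call provides all earlier arrays of level $\ell_t+1$ on $(Q')^{\sigma_{t+1}}$, which is what step $s$ needs. The second case does not occur for $t=L$. By downward induction on $t$, the procedure therefore computes exactly the values defined by the program.

\emph{Step 3: the scan.}
The processors go through the steps $s$ of band $0$ together. Each evaluates $v_s$ on its own cube $Q$ and writes the result to the shared memory. If $s$ is a restriction to level $\ell_0$, it first calls $\Eval(1,Q,s)$, and erases the results of this call afterwards. When an array of level $\ell_0$ is complete, each processor makes a private copy of it on $Q^{R\sigma_1}$. These copies supply the presupposition of all calls with $t=1$.

If $k\le\ell_0$, each processor now reads the entries it needs and visits the elements with barycentre in its cube. Otherwise it runs $\Visit(1,Q)$, where $\Visit(t,Q)$ is defined as follows. First call $\Eval(t,Q,R+1)$. If $k$ lies in band $t$, visit the elements with barycentre in $Q$; their vertices lie in $Q^{\sigma_t}$. If not, divide $Q$ into $\beta^{db}$ equal half-open cubes $Q'$ and run $\Visit(t+1,Q')$ for each in turn. Finally erase the results. The cubes of the last generation form a partition, so this is a scan.

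\emph{Step 4: storage and communication.}
By \eqref{geom} and induction on $t$, the cube in a call $\Eval(t,\cdot,\cdot)$ has side between $\rho_t$ and $(1+C/L)^{t-1}\rho_t$. Hence all its enlargements $Q_s$ have side at most
\begin{equation}\label{side}
(1+C/L)^L\rho_t\le C\rho_t .
\end{equation}
Such a call holds at most $R$ arrays, each of size at most
\[
C(\rho_t/h_{\ell_t})^d\le C(LR)^d\beta^{db}\le C(LR)^dN^{1/L}.
\]
At any time the results of at most one call for each $t$ are in memory. Each step of band $0$ involves at most $C(LR)^d$ entries per processor, and no other band uses the shared memory. This proves the bounds on storage and communication. It also shows that band $0$ contributes only to the last term in \eqref{scanwork}.

\emph{Step 5: work.}
Fix a processor. A call $\Eval(t,Q,r_t)$ is made while the results of calls $\Eval(j,\cdot,r_j)$, $j<t$, are in memory. We call $(r_1,\dots,r_t)$ its history. We have $r_1\ge\dots\ge r_t$, and each $r_j$ is either $R+1$ or a restriction to level $\ell_{j-1}$. Give $R+1$ the block number $J+1$. A block contains at most one restriction to a given level. So a history is determined by its nonincreasing sequence of block numbers.

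Let $s$ be a step of block $i$ in band $t\ge1$. It is evaluated only in calls with $r_t>s$, and the block numbers in their histories lie in $\{i,\dots,J+1\}$. The number of such histories is at most
\[
\binom{t+J+1-i}{J+1-i}=\prod_{j=1}^{J+1-i}\frac{t+j}{j}\le(L+1)^{J+1-i}.
\]
Each history belongs to $\beta^{db(t-1)}$ calls. By \eqref{side}, the cost of step $s$ in all these calls is at most
\[
C\beta^{db(t-1)}(\rho_t/h_{\ell(s)})^d\le CN_{\ell(s)}/m .
\]
This includes listing the nodes, since by \eqref{geom} every cube on which $v_s$ is evaluated has side at least $h_{\ell(s)}/C$. We sort the steps by band in advance. Every call evaluates at least one step, so the overhead of the calls and visits is covered too. Summation over $s$ gives \eqref{scanwork}.
\end{proof}

\begin{Theorem}\label{main}
Under Assumption~\ref{cost}, let $1\le L\le n$ and $1\le m\le N$. Then Algorithm~\ref{multi}, whose output satisfies \eqref{final}, can be executed on $m$ processors with the following costs per processor:
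\begin{align*}
\text{\rm work}&=O\big(L^{1+2/d}\log(2L)\,N/m+\log^cN\big),\\
\text{\rm storage}&=O\big(N^{1/L}\log^cN\big),\\
\text{\rm numbers exchanged}&=O(\log^cN).
\end{align*}
The constants are independent of $N$, $L$ and $m$, and one may take $c=26$.
\end{Theorem}
\begin{proof}
Every processor carries out all computations in $V_{k_0}$ and $V_H$ by itself, using Gaussian elimination. It keeps $X_0$ and the corrections $Z_i$ found so far. Since $N_{k_0}\le Cn^2$, these costs are within $O(\log^cN)$.

Suppose that $X_0,Z_1,\dots,Z_{i-1}$ are known. Then $X_{i-1}$ and $\hat X_i$ are arrays of level $k_i$ in a local program with $i$ blocks. Block $j$ forms $X_{j-1}$, which is $X_0$ or $\hat X_{j-1}+Z_{j-1}$, interpolates it level by level up to $k_j$, and performs Algorithm~\ref{mg}. Each smoothing update is one step. The solution on level $0$ is also a local step, since $\mathcal T_0$ is fixed. State and adjoint state share their arrays, so a block has at most one restriction to each level. Moreover,
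\[
W_j\le C\nu\sum_{\ell\le k_j}(k_j-\ell+1)^2N_\ell\le C\nu N_{k_j},\qquad R\le C\nu n^4\le Cn^5 .
\]
Thus $(LR)^{d+1}\le Cn^{24}$. By \eqref{B},
\begin{equation}\label{series}
\sum_{j=1}^i(L+1)^{i+1-j}W_j
\le CL\nu N_{k_i}\sum_{j=1}^i\Big(\frac{L+1}{B^d}\Big)^{i-j}
\le CL\nu N_{k_i}.
\end{equation}

One evaluation of $\Res(Z)$ requires the integrals of $F(\hat X_i+Z)-F(X_{i-1})$ against the basis of $V_H$. The processors accumulate them during one scan, with $O(1)$ operations per element. They then add their partial sums along a binary tree. Step (2) of Algorithm~\ref{step} needs $\varpi+1$ evaluations; the additional one is $\Res(0)$, whose second component is $-S_H(\hat y-y)$. These scans run one after another and leave only $Z_i$ behind. They add no blocks to later programs. A last scan writes out $X_I=\hat X_I+Z_I$.

There are at most $Cn^2$ scans altogether. By Lemma~\ref{scan} and \eqref{series}, the work per processor is at most
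\[
\frac Cm(\varpi+1)L\nu\sum_{i=1}^IN_{k_i}+Cn^{26}.
\]
Now use \eqref{size} and $\sum_iN_{k_i}\le2N$. The other two bounds follow directly from Lemma~\ref{scan}.
\end{proof}

\begin{Corollary}\label{abc}
Under Assumption~\ref{cost}, statements {\rm(a)--(c)} of the introduction hold for problem \eqref{ocp}--\eqref{state}. The cost constants in {\rm(a)} and {\rm(c)} depend on $\varepsilon$.
\end{Corollary}
\begin{proof}
For (a) and (c), fix $L>1/\varepsilon$. For (b), take $m=1$ and $L=\lceil n/\log_\beta(\beta n)\rceil$. Then $N^{1/L}\le Cn^d$ and $L^2\log(2L)\le Cn^2$, so (b) holds with $c$ increased by $d$.
\end{proof}

\begin{Remark}
The series \eqref{series} is summable because a single block gains the factor $B^2$ in accuracy. An iteration with a fixed contraction factor would need on the order of $\log B$ blocks for this gain, and the argument would fail for large $L$. The nonlinear iteration causes no such loss, because its iterates lie in $V_H$ and can be stored.
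\end{Remark}

\begin{Remark}\label{quad}
Suppose that $u_a,u_b$ are constant and $f,y_d\in H^2(\Omega)$. On level $k$ we may replace $f$ and $y_d$ by their nodal interpolants. This adds $Ch_k^2$ in \eqref{hat}, and these data cancel in \eqref{res}. All integrands are then piecewise polynomials on a bounded number of polytopes per element. So the results hold with access to point values of the data only.
\end{Remark}

\section{Application to optimal controls of semilinear elliptic equations}
We now minimize the functional in \eqref{ocp} over pairs $(y,u)$ with $u\in U_{ad}$ and
\begin{equation}\label{semi}
-\Delta y+\phi(\cdot,y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
The function $\phi$ is measurable in $x$ and of class $C^2$ in $y$, and $\phi(\cdot,0)\in L^2(\Omega)$. Its derivatives $\phi',\phi''$ with respect to $y$ are bounded for bounded $y$, uniformly in $x$. We impose no sign condition on $\phi'$.

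Let $\bar y,\bar p\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\bar u=\Pi(\bar p)$ solve the first order system, that is, \eqref{semi} and
\[
-\Delta\bar p+\phi'(\bar y)\bar p=\bar y-y_d .
\]
The critical cone $\mathcal C$ consists of all $v\in L^2(\Omega)$ such that $v\ge0$ where $\bar u=u_a$, $v\le0$ where $\bar u=u_b$, and $v=0$ where $\alpha\bar u+\bar p\ne0$.

\begin{Assumption}\label{ssc}
(i) For every nonzero $(z,v)\in H_0^1(\Omega)\times\mathcal C$ with $-\Delta z+\phi'(\bar y)z=v$,
\[
\alpha\|v\|^2+\int_\Omega\big(1-\bar p\,\phi''(\bar y)\big)z^2>0 .
\]
(ii) The operator $-\Delta+\phi'(\bar y)$ is injective on $H_0^1(\Omega)$, or the inactive set $\{u_a<\bar u<u_b\}$ has positive measure.
\end{Assumption}

If $\phi'\ge0$, then (ii) is automatic, and (i) is the usual no-gap sufficient condition, under which finite element error estimates are known \cite{CT}. In particular, the hypotheses of \cite[Section 4]{GXY} imply Assumption~\ref{ssc}. Optimality conditions for nonmonotone equations with singular linearization are studied in \cite{Vexler}.

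Let $T$ be the truncation to a bounded interval whose interior contains the ranges of $\bar y$ and $\bar p$. In this section we put
\[
F(X)=\big(f+\Pi(p)-\phi(Ty),\ y-y_d-\phi'(Ty)\,Tp\big),
\]
and Assumption~\ref{cost} refers to this map. It is Lipschitz on $L^2(\Omega)^2$, and $\bar X=(\bar y,\bar p)$ satisfies \eqref{opt}. The estimates \eqref{hat} and \eqref{key} used no other property of $F$, so they remain valid. The next lemma replaces Lemma~\ref{stab}. Its compactness argument is of a type familiar from perturbation analysis \cite{BoS}.

\begin{Lemma}\label{stab2}
Under Assumption~\ref{ssc}, there are $K,\delta_0>0$ such that \eqref{eb} holds whenever $\|X-\bar X\|\le\delta_0$.
\end{Lemma}
\begin{proof}
Otherwise there are $X_j$ with $0<t_j=\|X_j-\bar X\|\to0$ such that $Y_j=SF(X_j)$ satisfies $\|Y_j-X_j\|=o(t_j)$. The pairs $(z_j,q_j)=(Y_j-\bar X)/t_j$ are bounded in $H^2(\Omega)^2$, and their $L^2$ norms tend to $1$. Along a subsequence they converge weakly in $H^2$ and uniformly to a pair $(z,q)\ne0$ with zero boundary values. The truncation is inactive at $Y_j$ for large $j$, and $-\Delta Y_j=F(Y_j)+o(t_j)$ in $L^2$.

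The functions $(\Pi(\bar p+t_jq_j)-\bar u)/t_j$ are uniformly bounded and converge almost everywhere to
\[
v=\begin{cases}
-q/\alpha&\text{where }u_a<-\bar p/\alpha<u_b,\\
\max\{-q/\alpha,0\}&\text{where }-\bar p/\alpha=u_a,\\
\min\{-q/\alpha,0\}&\text{where }-\bar p/\alpha=u_b,\\
0&\text{elsewhere}.
\end{cases}
\]
Thus $v\in\mathcal C$ and $\alpha v^2+qv=0$. Subtract the equations for $\bar X$ from those for $Y_j$, divide by $t_j$ and use dominated convergence. This gives
\[
-\Delta z+\phi'(\bar y)z=v,\qquad
-\Delta q+\phi'(\bar y)q=\big(1-\bar p\,\phi''(\bar y)\big)z .
\]
Testing the first equation with $q$ and the second with $z$, we obtain
\[
\alpha\|v\|^2+\int_\Omega\big(1-\bar p\,\phi''(\bar y)\big)z^2=\alpha\|v\|^2+(q,v)=0 .
\]
By (i), $z=v=0$. Hence $-\Delta q+\phi'(\bar y)q=0$, and $q$ vanishes on the inactive set. On a connected domain, a solution of $-\Delta q+Vq=0$ with $V\in L^\infty$ that vanishes on a set of positive measure is identically zero \cite{FG}. So either alternative in (ii) gives $q=0$, a contradiction.
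\end{proof}

The coarse problem need not be convex, even near its solution. We therefore replace the iteration in Algorithm~\ref{step} by a search among a fixed number of candidates. Fix a level $j_*\le\kappa$, and write $h_*=h_{j_*}$. Let $\mathcal W$ be a finite $h_*^2$-net of the ball in $V_{j_*}^2$ with centre $0$ and radius $\|S\|\operatorname{Lip}(F)$, contained in that ball.

\begin{Algorithm}\label{step2}
One correction step for the semilinear problem, with parameters $\omega_0>0$ and $\varpi$:
\begin{enumerate}
\item Define $\hat X$ and $\Res$ as in Algorithm~\ref{step}.
\item Put $Z^0=0$ and $\omega_j=2^{-j}\omega_0$. For $0\le j<\varpi$, let $Z^{j+1}$ minimize $\|\Res(Z)\|$ among the candidates
\[
Z=Z^j-\Res(Z^j)+\omega_j\Xi,\qquad \Xi\in\mathcal W .
\]
\item Return $X^+=\hat X+Z^\varpi$.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{one2}
Under Assumption~\ref{ssc}, there are $j_*$, $C_2\ge1$ and $\delta_1>0$ with the following property. Let $j_*\le\kappa\le k$, $\theta=\nu^{-1}+H^2$ and $\|X-\bar X\|\le E$. If
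\begin{equation}\label{cond}
C_2(h_k^2+E)\le\omega_0\le\delta_1,\qquad C_2(h_k^2+\theta E)\le\omega_\varpi ,
\end{equation}
then $\|X^+-\bar X\|\le\omega_\varpi$.
\end{Theorem}
\begin{proof}
Put $\eta=h_k^2+\theta E$ and $Y^j=\hat X+Z^j$. We show by induction that $\|Y^j-\bar X\|\le\omega_j$. For $j=0$ this follows from \eqref{hat} if $C_2$ is large. The constants $C$ below do not depend on $j_*$ or $C_2$.

Assume the bound for some $j<\varpi$. By \eqref{key},
\[
\|Y^j-\Res(Z^j)-SF(Y^j)\|\le C(\eta+h_*^2\omega_j).
\]
Since $\eta\le\omega_j$, every candidate $Z$ satisfies $\|\hat X+Z-\bar X\|\le C\omega_j$. This is at most $\delta_0$ if $\delta_1$ is small. By Lemma~\ref{stab2} and \eqref{key}, the estimate \eqref{key2} therefore holds for all candidates once $h_*$ is small.

By \eqref{fe}, the pair $\bar X-SF(Y^j)=S(F(\bar X)-F(Y^j))$ is within $Ch_*^2\omega_j$ of $S_{j_*}(F(\bar X)-F(Y^j))$. The latter has norm at most $\|S\|\operatorname{Lip}(F)\,\omega_j$, so it is within $h_*^2\omega_j$ of $\omega_j\mathcal W$. Hence some candidate satisfies
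\[
\|\hat X+Z-\bar X\|\le C(\eta+h_*^2\omega_j).
\]
By \eqref{key} and the Lipschitz continuity of $F$, its residual $\|\Res(Z)\|$ obeys a bound of the same form. So does the minimal residual $\|\Res(Z^{j+1})\|$. Now \eqref{key2} gives
\[
\|Y^{j+1}-\bar X\|\le C_3(\eta+h_*^2\omega_j),
\]
with $C_3$ independent of $j_*$ and $C_2$. This is at most $\omega_j/2$ if $4C_3h_*^2\le1$ and $C_2\ge4C_3$.
\end{proof}

\begin{Theorem}\label{main2}
Under Assumptions~\ref{cost} and \ref{ssc}, there is $\delta>0$ with the following property. Suppose that a pair $X^{\rm in}$ with $\|X^{\rm in}-\bar X\|\le\delta$ is given in $V_j^2$ for some fixed $j$. Start Algorithm~\ref{multi} from $X^{\rm in}$, and use Algorithm~\ref{step2} as its correction step, with the parameters specified in the proof. Then the error estimate \eqref{final} and all cost estimates of Theorem~\ref{main} and Corollary~\ref{abc} hold. The constants may also depend on $\bar X$ and $j$.
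\end{Theorem}
\begin{proof}
Put $M=3C_2$ and $\delta=\min\{1,\delta_1/(4C_2)\}$. Keep $B$ from \eqref{B}. In place of \eqref{par}, take the least $\kappa\ge\max\{j,j_*\}$ and the least $\nu$ such that
\[
H\le H_0,\qquad \max\{\nu^{-1},H^2\}\le\frac1{6C_2B^2},
\]
where $H_0$ is a small constant fixed below. In a step on level $k$ with error bound $E$, take $\omega_0=2^\varpi Mh_k^2$, with the least $\varpi\ge0$ such that $\omega_0\ge C_2(h_k^2+E)$. Then
\begin{equation}\label{om}
\omega_\varpi=Mh_k^2,\qquad \omega_0\le\max\{Mh_k^2,\ 2C_2(h_k^2+E)\}.
\end{equation}

In the initial step $E=\delta\le1$ and $\theta\le2h_{k_0}^2$, so $C_2(h_k^2+\theta E)\le Mh_k^2$. In step $i\ge1$ we take $E=Mh_{k_{i-1}}^2=MB^2h_k^2$, and then $C_2(h_k^2+\theta E)\le(C_2+M/3)h_k^2\le Mh_k^2$. In all steps $h_k\le H_0$, and either $2C_2E\le\delta_1/2$ or $E\le MH_0^2$. So \eqref{om} gives $\omega_0\le\delta_1$ for small $H_0$. Thus \eqref{cond} holds, and Theorem~\ref{one2} yields $\|X_i-\bar X\|\le Mh_{k_i}^2$ by induction. This proves \eqref{final}.

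The parameters again satisfy \eqref{size}. The set $\mathcal W$ is independent of $n$ and $L$, so a correction step needs $O(\log(2L))$ evaluations of $\Res$. The local programs have the same structure as before. Hence the proof of Theorem~\ref{main} applies.
\end{proof}

\section{Concluding remarks}
We have shown that a multilevel correction method can keep second order accuracy and linear work while storing only $O(N^\varepsilon)$ numbers, in the cost model of Assumption~\ref{cost}. The patchwise evaluation reproduces the iterates exactly, so it causes no additional error.

The estimates are asymptotic, and we report no numerical experiments. We have not tried to reduce the exponent $c$, the constants depend on $\alpha$, and the search in Section 4 has a large constant. We do not know whether linear work and polylogarithmic storage can be achieved at the same time.

\end{document}
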